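\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\osc}{osc}

\title{The limits of Debreu's Open Gap Lemma:\\ thresholds and linear conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debreu's Open Gap Lemma removes the half-open gaps of any set $S\subseteq\R$ by a strictly increasing map. For semiorders the map must also preserve the inequality $x+1<y$. We ask which other finite systems of linear inequalities admit a version of the lemma.

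If some inequality of the system has three or more variables, we prove a dichotomy. Either no half-open gap can ever be removed, or the countable sets whose half-open gaps can be removed form a complete analytic class, so that no countable list of Borel forbidden configurations describes them. The second alternative also holds for three rationally independent constant thresholds, and for two affine thresholds with multiplicatively independent slopes greater than one and different fixed points. In all the complete analytic cases we construct unbounded, locally finite unions of intervals with a single half-open gap, which can be removed exactly when a prescribed compact set is uncountable.

For one constant threshold and countable sets we give a Borel criterion. This completes the classification of single translation-invariant inequalities. We also deduce that the existence of a continuous additive utility has no coanalytic characterization, already when one of two factors has four points.
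\end{abstract}

\section{Introduction}\label{s1}

Debreu's theorem on continuous utility functions \cite{D64} rests on a fact about the real line. A \emph{gap} of $S\subseteq\R$ is a bounded component of $\R\setminus S$ with more than one point. It is \emph{bad} if it is half-open. A strictly increasing map $g\colon S\to\R$ is continuous for the order topology of $S$ exactly when $g(S)$ has no bad gap.

\begin{lemma}[\textbf{Open Gap Lemma} \cite{D64}]
Every $S\subseteq\R$ has a strictly increasing image without bad gaps.
\end{lemma}

Most models of measurement \cite{KLST} use more than the order of the real numbers, and $g$ must then respect the additional structure. The first example is a \emph{semiorder} \cite{Luce} with a Scott--Suppes representation \cite{SS}, that is, a relation given by $x\prec y\iff u(x)+1<u(y)$. The existence of such a $u$ was characterized by Candeal and Indur\'ain \cite{CI}; see also \cite{BP}. To make $u$ continuous, one has to remove the bad gaps of its range while preserving $x+1<y$. This is not always possible \cite{EGI}. Estevan \cite{E} lists necessary conditions on convergent nets and argues, by way of representations with small jumps (\emph{$\epsilon$-continuity}), that they suffice for bounded semiorders. An extension to unbounded ones is also stated there.

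The same question arises for several thresholds, whose finite theory is developed in \cite{CR,Doi}. It arises for extensive measurement ($x+y<z$), for difference measurement ($x-y<z-w$), and for additive utility \cite{D60}. In each case one would like a list of forbidden configurations, in the manner of \cite{E}, whose absence guarantees that the bad gaps can be removed.

We show that for most of these models there is no such list. Call $S$ \emph{closable} if its bad gaps can be removed while a given finite system of linear inequalities is preserved. Closability of countable sets is complete analytic in each of the following cases.
\begin{enumerate}
\item[(i)] The system consists of at least two thresholds $\lambda_ix+b_i<y$, with multiplicatively independent slopes $\lambda_i>1$ and without a common fixed point.
\item[(ii)] It consists of constant thresholds $x+\theta<y$, three of which are rationally independent.
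\item[(iii)] It contains an inequality in three or more variables, and none of its inequalities in three or more variables is invariant under all increasing affine maps.
\end{enumerate}
If the system does contain an invariant inequality in three or more variables, then no bad gap can be removed. For one constant threshold, closability of countable sets is Borel. So, among single translation-invariant inequalities, the order and the semiorder conditions are the only ones for which gaps can be removed and a Borel criterion says when.

Negative results on axiomatization in measurement theory go back to \cite{SS}, where they concern finite lists of universal axioms for finite structures. Here a representation is given from the start, and the whole difficulty lies in its continuity. The idea is that the length of a bad gap cannot disappear, but only move. We build sets in which it can move only into a prescribed compact set $F$, and it can be spread continuously over $F$ only if $F$ contains a Cantor set. A classical theorem of Hurewicz then applies. Cantor sets also appear in \cite{E}, as the obstacle to removing gaps one at a time.

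\medskip
\emph{The paper is organized as follows.} Section~\ref{s2} collects necessary conditions for closability and introduces test families. Section~\ref{s3} contains the main theorems. Section~\ref{s4} deals with $\epsilon$-continuity and constructive versions of the lemma. Section~\ref{s5} lists the cases left open. No result of \cite{E} is used in the proofs.

\section{Necessary conditions for closability}\label{s2}

Subsets of $\R$ always carry their own order topology.

\begin{definition}
A \emph{form in $n$ variables} is an expression $\ell=c_0+c_1x_1+\dots+c_nx_n$ with $n\ge1$ and $c_1,\dots,c_n\neq0$. It is \emph{translation invariant} if $c_1+\dots+c_n=0$. It is \emph{cardinal} if in addition $c_0=0$ and $n\geq3$. A \emph{system} $\cL$ is a finite set of forms.

A map $g\colon S\to\R$ is \emph{admissible} if it is strictly increasing and
\[
\ell(x_1,\dots,x_n)>0\iff \ell(g(x_1),\dots,g(x_n))>0
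\]
for all $\ell\in\cL$ and all $x_1,\dots,x_n\in S$, not necessarily distinct. It is \emph{faithful} if moreover it preserves the sign ($+$, $0$ or $-$) of each form. The set $S$ is \emph{closable} if it has a continuous admissible map.
\end{definition}

A set is \emph{simple} if it is the union of a family of intervals, possibly single points, of which only finitely many meet any bounded set. We code a simple set by a sequence of intervals, and a countable set by an enumeration in $\R^{\N}$.

A class of codes is \emph{analytic-hard} if every analytic subset of a Polish space is its preimage under a Borel map. It is \emph{complete analytic} if it is also analytic. An analytic-hard class is not coanalytic, and in particular not Borel. On the other hand, for countable sets, the statement that no sequence of points forms a given Borel pattern is coanalytic, and so is any countable conjunction of such statements. Cancellation axioms, regularity, and the sequential forms of the conditions in \cite{E} are of this kind. Closability of countable sets is analytic, since it asserts that there is a sequence of values with a Borel property.

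\begin{theorem}[Hurewicz; see {\cite[Section 27.B]{K}}]\label{Thur}
In the space of compact subsets of a nondegenerate compact interval, the uncountable sets form a complete analytic class. So do the sets that are not contained in a given countable dense set.
\end{theorem}

The first necessary condition settles every system with a cardinal form.

\begin{proposition}\label{Prigid}
Suppose that $\cL$ contains a cardinal form. Then no admissible map removes any bad gap. Hence a set is closable if and only if it has no bad gap.
\end{proposition}

\begin{proof}
Two coefficients of the cardinal form $\ell$ have the same sign, say $c_1$ and $c_2$. We have
\[
\ell(a,x,x',\dots,x')=c_1(a-x')-c_2(x'-x).
\]
Let a bad gap have endpoints $a\in S$ and $r\notin S$. Fix $x\in S$ beyond $r$ with $|c_2(r-x)|<|c_1(a-r)|$, and let $x'\in S$ tend to $r$ in $\R$. The expression above tends to a number with the sign of $c_1(a-r)$. If an admissible $g$ were continuous at $a$, the same expression in the images would tend to $-c_2(g(a)-g(x))$, which has the opposite sign.
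\end{proof}

\begin{lemma}\label{Ltie}
Let $g$ be continuous and admissible on $S$, and let $\ell(x_1,\dots,x_n)=0$, where $\ell\in\cL$. If $x_1$ is a limit of $S$ from both sides, then $\ell(g(x_1),\dots,g(x_n))=0$.
\end{lemma}

\begin{proof}
Move only the first argument. On one side of $x_1$ the form is positive on the images, and on the other side it is nonpositive. Now pass to the limit.
\end{proof}

We fix some notation for all the constructions. For a closed interval $I$, let $|I|$ be its length and $\hat I$ the concentric closed interval of length $3|I|$. Let $\cD$ be the set of dyadic intervals $I=[j2^{-k},(j+1)2^{-k}]\subseteq[\frac18,\frac78]$ with $k\geq4$ and $\frac12\notin\hat I$. Let $\cF$ be the set of compact sets $F$ with $\frac12\in F\subseteq[\frac14,\frac34]$.

For $F\in\cF$, let $\cD_F$ consist of the maximal intervals among those $I\in\cD$ with $\hat I\cap F=\emptyset$. They have disjoint interiors, and their union is $[\frac18,\frac78]\setminus F$. The next lemma is the classical fact that a continuous monotone function cannot grow on a countable set.

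\begin{lemma}\label{Lcover}
Let $Q$ be a subfield of $\R$, and let $F\in\cF$ be a countable subset of $Q$. If $G\colon Q\cap(0,1)\to\R$ is increasing and continuous, then
\[
G(\tfrac78)-G(\tfrac18)\leq\sum_{[p,q]\in\cD_F}\bigl(G(q)-G(p)\bigr).
\]
\end{lemma}

\begin{proof}
Enlarge the members of $\cD_F$ and the points of $F$ to open intervals with rational endpoints. By continuity, this can be done so that the sum of the increments of $G$ grows by less than a given $\epsilon>0$. Finitely many of the new intervals cover $[\frac18,\frac78]$, and their increments add up to at least $G(\frac78)-G(\frac18)$.
\end{proof}

For a Borel probability measure $\mu$ on $[\frac14,\frac34]$, put
\[
\varphi_\mu(s)=s+\mu([0,s]),\qquad 0\le s\le1.
\]
This is a strictly increasing map into $[0,2]$. We write $\varphi$ when $\mu$ is the point mass at $\frac12$. The range of $\varphi$ has the bad gap $[\frac12,\frac32)$. We say that $\mu$ is \emph{adapted} to $\cE\subseteq\cD$ if $\mu(\hat I)=0$ for all $I\in\cE$. In that case $\Delta_\mu=\varphi_\mu-\varphi$ takes values in $[-1,1]$, and
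\begin{equation}\label{eDelta}
\Delta_\mu\text{ is constant on }\hat I\text{ for each }I\in\cE,\qquad \Delta_\mu=0\text{ outside }[\tfrac14,\tfrac34].
\end{equation}

\begin{definition}
A \emph{test family} for $\cL$ consists of a countable field $Q_0\subseteq\R$ and simple sets $S_0$ and $W_I$ $(I\in\cD)$, where each bounded set meets only finitely many $W_I$. For every $\cE\subseteq\cD$ and both choices $Q=Q_0$, $Q=\R$, the set
\[
S_Q(\cE)=Q\cap\Bigl(S_0\cup\bigcup_{I\in\cE}W_I\Bigr)
\]
must have the following properties.
\begin{enumerate}
\item[(T1)] It has exactly one bad gap.
\item[(T2)] Each $\mu$ adapted to $\cE$ gives a faithful map $g_\mu$ on it. For each point $x$ there is $s_x\in Q\cap[0,1]$ such that $g_\mu(x)$ is an affine function of $\varphi_\mu(s_x)$, and $g_\mu$ is continuous at $x$ if $\mu(\{s_x\})=0$.
\item[(T3)] If it is closable and the members of $\cE$ have disjoint interiors, there is an increasing continuous $G\colon Q\cap(0,1)\to\R$ with
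\[
\sum_{[p,q]\in\cE}\bigl(G(q)-G(p)\bigr)<G(\tfrac78)-G(\tfrac18).
\]
\end{enumerate}
\end{definition}

\begin{proposition}\label{Ptest}
Suppose that $\cL$ has a test family. For $F\in\cF$ put $S_F=S_\R(\cD_F)$, a simple set with one bad gap. Then:
\begin{enumerate}
\item[(a)] $S_F$ is closable if and only if $F$ is uncountable;
\item[(b)] $S_F\cap Q_0$ is closable if and only if $F\not\subseteq Q_0$;
\item[(c)] the intersection of either set with any bounded interval is closable.
\end{enumerate}
Whenever one of these sets is closable, it has a continuous faithful map. Closability is analytic-hard for simple sets and complete analytic for countable sets.
\end{proposition}

\begin{proof}
If $F$ is a countable subset of $Q$, then (T3) and Lemma~\ref{Lcover} show that $S_Q(\cD_F)$ is not closable. Otherwise $F$ contains a Cantor set or a point outside $Q$, so it carries a probability measure without atoms in $Q$. Then (T2) gives a continuous faithful map. This proves (a) and (b).

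In (c), only a finite family $\cE\subseteq\cD_F$ matters. The normalized Lebesgue measure on a small interval around $\frac12$ is adapted to it, and (T2) applies again.

Finally, the condition $I\in\cD_F$ is Borel in $F$. So $S_F$ and $S_F\cap Q_0$ have codes that are Borel functions of $F$. Adding the point $\frac12$ to a compact set affects neither (a) nor (b), and Theorem~\ref{Thur} finishes the proof.
\end{proof}

\section{Debreu's Open Gap Lemma under linear conditions}\label{s3}

We construct three test families, beginning with the simplest. It concerns thresholds that grow with the stimulus, as in the generalized Weber law.

\begin{theorem}[\textbf{The Affine Threshold Theorem}]\label{Taff}
Let $f_i(x)=\lambda_ix+b_i$ for $1\le i\le m$, where $m\geq2$ and $\lambda_i>1$. Suppose that the numbers $\log\lambda_i$ are rationally independent and that the maps $f_i$ have no common fixed point. Then the system $\{y-f_i(x)\}$ has a test family. In particular, closability of countable sets is complete analytic.
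\end{theorem}

\begin{proof}
After renumbering and translating the coordinate, $f_1(x)=\lambda x$ and $f_2(x)=\nu x+b$ with $b\neq0$. Put $\tau_k=b(\lambda-1)/(\nu\lambda^{k+1})$, so that
\begin{equation}\label{ecomm}
\lambda f_2(\lambda^ku)=f_2\bigl(\lambda^{k+1}(u+\tau_k)\bigr).
\end{equation}
Take a large integer $n_0$. Put $\rho=\frac47|\tau_{n_0}|$ and $a(s)=1+\rho\varphi(s)$. The \emph{tower} consists of the points $\lambda^na(s)$ with $n\geq n_0$ and $0<s<1$, where $s=\frac12$ is allowed only for $n=n_0$.

We attach a set $W_e$ for each $e\in\cD\cup\{*\}$. Choose integers $k_e\geq n_0$, any two at least $3$ apart, with $k_*=n_0$ and $|\tau_{k_I}|<\rho|I|$ for $I\in\cD$. The intervals $a((0,\frac14))$ and $a((\frac34,1))$ differ by a translation of length $\frac74\rho$. Name them $U_*$ and $U_*+\tau_{n_0}$, in the appropriate order. For $I\in\cD$, let $U_I$ be the set of $u$ such that $u$ and $u+\tau_{k_I}$ both lie in $a(\inter\hat I)$. With $k=k_e$, put
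\[
W_e=f_2(\lambda^{k}U_e)\cup f_2\bigl(\lambda^{k+1}(U_e+\tau_{k})\bigr).
\]
Let $S_0$ be the union of the tower and $W_*$, and let $Q_0$ be generated by the coefficients of the $f_i$.

For $\mu$ adapted to $\cE$, define $g_\mu(\lambda^na(s))=\lambda^n(1+\rho\varphi_\mu(s))$. A point of $W_e$, for $e\in\cE\cup\{*\}$, has the form $f_2(x)$ with $x$ in the tower, and we send it to $f_2(g_\mu(x))$. We must show that the sign of $y-f_i(x)$ is preserved for $0\le i\le m$, where $f_0$ is the identity and $\lambda_0=1$.

Give the point $\lambda^na(s)$ the \emph{scale} $\lambda^n$, and its image under $f_2$ the scale $\nu\lambda^n$. A point of scale $\sigma$ and its image under $g_\mu$ both equal $\sigma(1+o(1))$, uniformly as $n_0\to\infty$. If $x,y$ have scales $\sigma,\sigma'$, then the ratio $\sigma'/(\lambda_i\sigma)$ lies in one of finitely many cosets of $\lambda^{\Z}$. It is therefore equal to $1$ or bounded away from $1$. In the second case it determines the sign, once $n_0$ is large. By independence, it equals $1$ only in four situations.
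\begin{itemize}
\item $i=0$, and $x,y$ have the same scale.
\item $i=1$, and $x,y$ lie in consecutive levels of the tower.
\item $i=2$, and $y=f_2(x')$ with $x,x'$ in the same level of the tower.
\item $i=1$, and $x=f_2(\lambda^ku)$ and $y=f_2(\lambda^{k+1}u')$ lie in the same $W_e$.
\end{itemize}
In the first three, the sign is given by the order of the two parameters $s$, whatever $\mu$ is. In the last, $y-\lambda x=\nu\lambda^{k+1}(u'-u-\tau_k)$, and $u,u'$ are displaced by the same amount by \eqref{eDelta}. Thus $g_\mu$ is faithful. The rest of (T2) is clear from the formulas. The set $S_\R(\cE)$ is open in $\R$ except at the point $\lambda^{n_0}a(\frac12)$, which gives (T1).

For (T3), let $g$ be continuous and admissible on $S_Q(\cE)$. Put $h(u)=\lambda^{-n_0}g(\lambda^{n_0}u)$ and $G(s)=h(a(s))$. By Lemma~\ref{Ltie}, $g(f_i(x))=f_i(g(x))$ whenever both sides are defined. Hence $g(\lambda^nu)=\lambda^nh(u)$ on the tower, and \eqref{ecomm} gives
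\[
h(u+\tau_{k_e})=h(u)+\tau_{k_e}\qquad(u\in U_e\cap Q,\ e\in\cE\cup\{*\}).
\]
For $e=*$ we obtain $G(\frac78)-G(\frac18)=\frac74\rho$. For $I=[p,q]\in\cE$, walk from $a(p)$ past $a(q)$ in steps of length $|\tau_{k_I}|$. This gives $G(q)-G(p)\leq2\rho|I|$. These bounds add up to at most $\frac32\rho<\frac74\rho$.
\end{proof}

That proof used the failure of $f_1$ and $f_2$ to commute. Constant thresholds do commute, and small translations must be produced by long walks.

\begin{theorem}[\textbf{The Three Threshold Theorem}]\label{Tthree}
Let $\Theta$ be a finite set of positive numbers, three of which are rationally independent. Then the system $\{y-x-\theta:\theta\in\Theta\}$ has a test family. In particular, closability of countable sets is complete analytic.
\end{theorem}

\begin{proof}
After a change of unit, the three numbers are $1,\alpha,\beta$. Let $\Theta^*=\Theta\cup(-\Theta)\cup\{0\}$ and $k=|\Theta^*|$. Write $\|t\|$ for the distance from $t$ to $\Z$. Choose a rational $\rho\in(0,\frac1{20})$ so small that, for integers $|m|,|n|\leq2k+2$ and $\theta\in\Theta^*$,
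\begin{equation}\label{esep}
\|m\alpha+n\beta-\theta\|\ \text{ is either $0$ or greater than }10\rho.
\end{equation}
Put $J=[-2\rho,4\rho]$.

\smallskip
\emph{Claim.} Let $E\subseteq J$ be closed, let $u\in J\setminus E$, and let $V\subseteq J\setminus E$ be a nonempty open interval. Then there is a finite walk from $u$ to a point of $V+\Z$, with steps $\pm\alpha,\pm\beta$, that avoids $E+\Theta^*+\Z$.

\smallskip
Call $(m,n)\in\Z^2$ \emph{forbidden} if $u+m\alpha+n\beta\in E+\theta+\Z$ for some $\theta\in\Theta^*$. Divide $\Z^2$ into square blocks with $k+1$ points on each side. By \eqref{esep} and independence, each $\theta$ forbids at most one point in the union of two adjacent blocks. This union therefore has at most $k$ forbidden points.

It follows that every block has a row and a column without forbidden points. The union of all such rows and columns of a block is connected. Moreover, one of the $k+1$ lines that run through two adjacent blocks has no forbidden point in them. So all these unions lie in one connected set of points that are not forbidden.

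Suppose now that $u+m\alpha+n\beta\in v+\Z$ with $v\in J\setminus E$. Then the block of $(m,n)$ has no forbidden point. Otherwise $v+m'\alpha+n'\beta-\theta\in E+\Z$ for some $|m'|,|n'|\le k$ and $\theta\in\Theta^*$. Then $\|m'\alpha+n'\beta-\theta\|\leq6\rho$, so it is zero by \eqref{esep}, and $v\in E$, which is false. This applies to $(0,0)$. Since $\alpha$ is irrational, it also applies to some point with $v\in V$. Both points lie in the connected set above, and the claim is proved.

\smallskip
\emph{The sets.} Put $a(s)=\rho\varphi(s)$. The \emph{tower} consists of the points $a(s)+n$ with integers $n\geq0$ and $0<s<1$, where $s=\frac12$ is allowed only for $n=0$. Apply the claim with
\begin{align*}
E_I&=J\setminus a(\inter\hat I), & u&=a(p), & V&=a\bigl((q,q+|I|)\bigr) &&\text{for }I=[p,q]\in\cD,\\
E_*&=[\tfrac14\rho,\tfrac74\rho], & u&=a(\tfrac18), & V&=a\bigl((\tfrac34,\tfrac78)\bigr).
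\end{align*}
For $e\in\cD\cup\{*\}$, replace the points of the corresponding walk by open intervals of a common radius, small enough that they still avoid $E_e+\Theta^*+\Z$. Translate their union by an integer, and call the result $W_e$. We choose the integers so that the sets $W_e$ lie in $(1,\infty)$, at mutual distances greater than $T=1+\max\Theta$.

Let $S_0$ be the union of the tower, $W_*$ and the half-line $(-\infty,-T)$. The half-line is needed only in Corollary~\ref{Cfree}. Let $Q_0$ be generated by $\Theta$ and the unit. The set $S_\R(\cE)$ is open in $\R$ except at $a(\frac12)$, so (T1) holds.

\smallskip
\emph{Proof of} (T2). Let $\mu$ be adapted to $\cE$. Put $g_\mu(a(s)+n)=\rho\varphi_\mu(s)+n$. On $W_I$, for $I=[p,q]\in\cE$, let $g_\mu$ be the translation by $\rho\Delta_\mu(p)$. On $W_*$ and on the half-line let it be the identity. These definitions agree on overlaps, by \eqref{eDelta} and because $W_e$ avoids $E_e+\Z$. No point moves by more than $\rho$.

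We check that the sign of $y-x-\theta$ is preserved for all $\theta\in\Theta^*$. This is clear if one of the points is in the half-line, or if both belong to sets $W_e$. Since $\Theta^*$ is symmetric, we may assume that $x=a(s)+n$.
\begin{itemize}
\item Let $y=a(s')+n'$. By \eqref{esep}, either $|n'-n-\theta|>10\rho$ and this term gives the sign, or $n'-n-\theta=0$ and the sign is that of $s'-s$.
\item Let $y\in W_I$, and put $v=y-\theta-n$. If $v\notin J$, then $v$ and $v+\rho\Delta_\mu(p)$ lie on the same side of $[0,2\rho]$, which contains $a(s)$ and $\rho\varphi_\mu(s)$. If $v\in J$, then $v=a(s')$ with $s'\in\hat I$. So $v+\rho\Delta_\mu(p)=\rho\varphi_\mu(s')$, and the sign is that of $s'-s$.
\item Let $y\in W_*$, so that $y$ is fixed. Either $x$ is fixed too, or it moves within the interval $E_*+n$, which does not contain $y-\theta$.
\end{itemize}
So $g_\mu$ is faithful. The rest of (T2) is clear from the formulas.

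\smallskip
\emph{Proof of} (T3). Let $g$ be continuous and admissible on $S_Q(\cE)$, and put $G(s)=g(a(s))$. By Lemma~\ref{Ltie}, the function $g(x)-x$ has the same value at any two points that differ by an element of $\Theta$.

Let $I=[p,q]\in\cE$. Start at $a(p)$, climb the tower in unit steps, follow the walk in $W_I$, and descend the tower. We arrive at $a(q')$ with $q<q'<q+|I|$. Hence
\[
G(q)-G(p)\leq G(q')-G(p)=\rho(q'-p)\leq2\rho|I|.
\]
These bounds add up to at most $\frac32\rho$. In the same way, $W_*$ gives a point $q'\in(\frac34,\frac78)$ with
\[
G(\tfrac78)-G(\tfrac18)\geq a(q')-a(\tfrac18)>\tfrac{13}8\rho>\tfrac32\rho.\qedhere
\]
\end{proof}

In a representation problem the thresholds are usually not prescribed, and monotonicity is not imposed. This freedom makes no difference.

\begin{corollary}\label{Cfree}
Each of the following properties of $S$ is complete analytic for countable sets and analytic-hard for simple sets.
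\begin{enumerate}
\item[(a)] With $\Theta$ as in Theorem~\ref{Tthree}, there are a continuous $u\colon S\to\R$ and numbers $\theta'$ $(\theta\in\Theta)$ such that $x+\theta<y\iff u(x)+\theta'<u(y)$.
\item[(b)] The total preorder on $S\times\{0,1,\sqrt2,\sqrt3\}$ given by the utility $x+v$ has a continuous additive utility $u(x)+w(v)$.
\end{enumerate}
Hardness holds already among sets for which all the strict preference relations involved are open.
\end{corollary}

\begin{proof}
Let $S=S_Q(\cD_F)$ come from the preceding proof. The relations are open by Proposition~\ref{Ptest}(c). If $S$ is closable, then (a) holds. Conversely, let $u$ be as in (a).

Let $x<y$ in $S$. By construction there is $\theta\in\Theta$ such that $S$ accumulates from the right at $x+\theta$ or at $x-\theta$. In the first case, a point $z\in S\cap(x+\theta,y+\theta)$ gives $u(x)+\theta'<u(z)\leq u(y)+\theta'$. In the second, a point $z\in S\cap(x-\theta,y-\theta)$ gives $u(x)\leq u(z)+\theta'<u(y)$. So $u$ is strictly increasing, and hence every $\theta'$ is positive.

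Let $m\theta_1<n\theta_2$, with $m,n$ positive integers and $\theta_1,\theta_2\in\Theta$. Take rationals $x,y$ in the half-line with $m\theta_1<y-x<n\theta_2$. Dividing $[x,y]$ into $m$ and into $n$ equal parts gives $m\theta_1'<u(y)-u(x)\leq n\theta_2'$. Therefore the ratio $\theta'/\theta$ is constant, and a multiple of $u$ is admissible. So (a) is equivalent to closability for these sets.

For (b), let $\Theta$ be the set of positive differences of $0,1,\sqrt2,\sqrt3$. Then (b) implies (a), with $(v_1-v_2)'=w(v_1)-w(v_2)$. Conversely, a continuous faithful map $g$ gives the utility $g(x)+v$. Both properties are plainly analytic for countable sets.
\end{proof}

We now turn to inequalities with more variables, where the answer is complete.

\begin{theorem}[\textbf{The Dichotomy Theorem}]\label{Tdich}
Let the system $\cL$ contain a form in at least three variables.
\begin{enumerate}
\item[(a)] If $\cL$ contains a cardinal form, then no bad gap can be removed.
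\item[(b)] Otherwise $\cL$ has a test family, and closability of countable sets is complete analytic.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{Prigid}. For (b), add the form $x_2-x_1$ to $\cL$, which changes nothing. Let $\ell=c_0+\sum c_ix_i$ be a form of $\cL$ with the largest number $n\geq3$ of variables. Our sets will be unions of small clusters. We first place their centres so that there are no accidental relations.

\smallskip
\emph{The centres.} Let $e$ range over $\cD\cup\{*\}$, where now $*=[\frac18,\frac78]$. Introduce indeterminates, called \emph{nodes},
\[
A,\quad B,\quad Z_e,\quad Y_{e,V,i}\qquad(V\in\{A,B\},\ 3\leq i\leq n),
\]
and the affine expressions $R_{e,V}=\ell(V,Z_e,Y_{e,V,3},\dots,Y_{e,V,n})$. Call the nodes other than the $Y_{e,V,3}$ \emph{free}. Give the free nodes the values $M,M^2,M^3,\dots$ in any order, and determine the others by the equations $R_{e,V}=0$. Write $t(N)$ for the value of the node $N$.

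Let $\ell'\in\cL$, and let $\mathbf N$ be a tuple of nodes. Eliminating the nodes $Y_{e,V,3}$ turns $\ell'(\mathbf N)$ into an affine expression in the free nodes. Its coefficients lie in a finite set that does not depend on $\mathbf N$ or $M$. Fix $M$ so large that the highest power present always dominates. Then there is $\kappa>0$ such that $|\ell'(t(\mathbf N))|\geq\kappa$ unless the expression vanishes identically. If it does vanish, there is a formal identity
\[
\ell'(\mathbf N)=\sum\lambda_{e,V}R_{e,V}.
\]

Let $k$ be the number of nonzero coefficients $\lambda_{e,V}$. The left side involves at most $n$ nodes. The right side involves $k(n-2)$ nodes of type $Y$, which is more than $n$ if $k\geq4$. Suppose that $k$ is $2$ or $3$. The $k$ edges $\{V,Z_e\}$ form a simple bipartite graph with too few edges for a cycle. So it has two vertices of degree one, and these nodes do not cancel. This gives at least $2(n-2)+2>n$ nodes. Hence $k\leq1$.

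If $k=0$, then the constant term of $\ell'$ and the sum of its other coefficients are both zero. As $\ell'$ is not cardinal, it is a multiple of $x_2-x_1$. So only two exceptions to the bound $|\ell'(t(\mathbf N))|\geq\kappa$ remain:
\begin{enumerate}
\item[(E0)] $\ell'$ is a multiple of $x_2-x_1$, and the two nodes coincide;
\item[(E1)] $\mathbf N$ lists the $n$ nodes of some $R_{e,V}$, each once, and $\ell'(\mathbf N)$ is a nonzero multiple of $R_{e,V}$.
\end{enumerate}

\emph{The clusters.} Let $\mu$ be adapted to $\cE$. For $e=[p,q]\in\cE\cup\{*\}$ put $L_e=\varphi_\mu(q)-\varphi_\mu(p)$. This does not depend on $\mu$, since it is $q-p$ for $e\in\cE$ and $\frac74$ for $e=*$. For a small $\rho>0$, attach to the nodes the following points:
\begin{align*}
a_\mu(s)&=t(A)+\rho\varphi_\mu(s)\quad(0\le s\le1),\\
b(s)&=t(B)+\rho s\quad(0\le s\le2),\\
z_e(r)&=t(Z_e)-\rho c_1r/c_2\quad(r\in\{0,L_e\}),\\
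y_{e,A,3}&=t(Y_{e,A,3})-\rho c_1\varphi_\mu(p)/c_3,\\
y_{e,B,3}&=t(Y_{e,B,3})-\rho c_1p/c_3,
\end{align*}
and $y_{e,V,i}=t(Y_{e,V,i})$ for $i\geq4$. Write $\mathbf y_{e,V}=(y_{e,V,3},\dots,y_{e,V,n})$. Then
\begin{equation}\label{elink}
\begin{aligned}
\ell(a_\mu(s),z_e(0),\mathbf y_{e,A})&=\rho c_1\bigl(\varphi_\mu(s)-\varphi_\mu(p)\bigr),\\
\ell(a_\mu(s),z_e(L_e),\mathbf y_{e,A})&=\rho c_1\bigl(\varphi_\mu(s)-\varphi_\mu(q)\bigr),\\
\ell(b(s),z_e(r),\mathbf y_{e,B})&=\rho c_1(s-p-r).
\end{aligned}
\end{equation}
All points are within a fixed multiple of $\rho$ of their centres. Choose $\rho$ so small that passing from centres to points changes each form of $\cL$ by less than $\kappa/2$.

The test family is obtained by taking for $\mu$ the point mass at $\frac12$; in that case we write $a(s)$ for $a_\mu(s)$. The set $W_e$ consists of the finitely many points with index $e$. The set $S_0$ is the union of $W_*$ and the clusters of $A$ and $B$. The field $Q_0$ is generated by $\rho$, $M$ and the $c_i$. The clusters are uniformly separated, and each has a least and a greatest point. So the only bad gap is the one in the cluster of $A$, and (T1) holds.

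Let $g_\mu$ send each point to the point with the same name for $\mu$. Outside (E0) and (E1), the sign of a form is determined by the centres. In (E0) it is preserved because $g_\mu$ is strictly increasing on each cluster. In (E1) it is preserved because the signs in \eqref{elink} do not depend on $\mu$. Together with the formulas, this gives (T2).

For (T3), let $g$ be continuous and admissible on $S_Q(\cE)$. Put $G(s)=g(a(s))$ and $H(s)=g(b(s))$. For each $e=[p,q]\in\cE\cup\{*\}$, the expressions \eqref{elink} have four zeros. Lemma~\ref{Ltie} applies to each of them, and subtraction gives
\[
c_1\bigl(G(q)-G(p)\bigr)=-c_2\bigl(g(z_e(L_e))-g(z_e(0))\bigr)=c_1\bigl(H(p+L_e)-H(p)\bigr).
\]
If the members of $\cE$ have disjoint interiors, it follows that
\[
\sum_{[p,q]\in\cE}\bigl(G(q)-G(p)\bigr)\leq H(\tfrac78)-H(\tfrac18)<H(\tfrac{15}8)-H(\tfrac18)=G(\tfrac78)-G(\tfrac18).\qedhere
\]
\end{proof}

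It remains to see that a single threshold behaves differently. This is the problem treated in \cite{E}. We need a criterion that is visibly Borel and applies to unbounded sets, so we give a direct proof for countable sets. The idea of following a gap through its integer translates is taken from \cite{E}; compare also the ghost elements of \cite{BP}.

\begin{theorem}\label{Tone}
Let $x\prec y$ stand either for $x+1<y$ or for $x+1\leq y$. For the problem of preserving $\prec$, closability of countable sets is Borel.
\end{theorem}

\begin{proof}
Write $x\sim y$ if neither $x\prec y$ nor $y\prec x$. The components of the graph $\sim$ on $S$ are order intervals, and a bounded set meets only finitely many of them. A bad gap between two components cannot be removed. If there is none, then $S$ is closable exactly when all its components are. Indeed, an admissible map on a component is bounded on each side on which the component is bounded, so the images can be placed in order at distance $2$. We may thus assume that $\sim$ is connected and that $S$ has at least two points.

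\smallskip
\emph{Paths.} Order $P=S\times\{0,1\}$ as follows. Each copy of $S$ keeps its order. We put $(x,1)<(y,0)$ if $x\prec y$, and $(y,0)<(x,1)$ otherwise. A map $g$ is admissible exactly when $(x,i)\mapsto g(x)+i$ is nondecreasing on $P$ and strictly increasing on certain \emph{strict pairs}. These are the pairs within one copy, together with the pairs $(x,1)<(y,0)$ for the first meaning of $\prec$, or the pairs $(y,0)<(x,1)$ for the second.

A \emph{cut} is an initial segment of $S$. It is \emph{good} if it is clopen. A cut that is not good has a greatest point or its complement has a least point, so there are only countably many of them. Write $C\to C'$ if $(C\times\{1\})\cup(C'\times\{0\})$ is an initial segment of $P$. This arrow \emph{separates} a pair if the segment contains exactly one of its members. A \emph{path} is a sequence $(C_n)_{n\in\Z}$ of good cuts with $C_n\to C_{n+1}$. We claim that $S$ is closable if and only if
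\begin{equation}\label{epath}
\text{every strict pair is separated by an arrow of some path.}
\end{equation}
If $g$ is continuous and admissible, then $C_n=\{x:g(x)<t+n\}$ is a path for every $t\notin g(S)+\Z$. These paths separate all strict pairs.

Conversely, take a path that separates a given pair, and put $h(x)=\inf\{n:x\in C_n\}$. If $x\sim y$, then $h(y)\leq h(x)+1$. Since $\sim$ is connected and the path separates something, $h$ is finite. It is continuous, and $h(x)+i$ is nondecreasing on $P$ and strictly increasing on the given pair. Subtract a constant so that $h$ vanishes at a fixed base point. The functions so obtained are uniformly bounded on each interval $[x,y]$ of $S$. Take one for each strict pair, and form a convex combination with positive weights. The result is continuous and admissible.

\smallskip
\emph{The criterion.} The successors of a cut $C$ are the cuts between
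\[
C^-=\{y:(y,0)<(x,1)\text{ for some }x\in C\}
\]
and
\[
C^+=\{y:(y,0)<(x,1)\text{ for all }x\in S\setminus C\}.
\]
Call $C$ \emph{right-wide} if $C^+\setminus C^-$ has at least two points. Otherwise its only successors are $C^-$ and $C^+$. Call $C$ \emph{right-free} if it starts a sequence $C\to C'\to\cdots$ of good cuts that is infinite or ends at a right-wide cut. Define \emph{left-wide} and \emph{left-free} in the same way with predecessors, and call a cut \emph{free} if it is free on both sides. We claim that \eqref{epath} holds if and only if the following cuts are free:
\begin{enumerate}
\item[(1)] the right-wide cuts and the left-wide cuts;
\item[(2)] the cuts between two consecutive points of $S$;
\item[(3)] the two cuts of any arrow that separates a strict pair of consecutive elements of $P$.
\end{enumerate}

Assume \eqref{epath}. Every cut on a path is free, and this covers (2) and (3). If $u<v$ lie in $C^+\setminus C^-$, then every arrow that separates $(u,0)$ from $(v,0)$ starts at $C=\{x:(x,1)<(u,0)\}$. So right-wide cuts lie on paths, and so do left-wide cuts by symmetry.

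Assume now that the listed cuts are free. From a cut that is not right-free, a finite sequence of such cuts leads to a cut that is not good. By (1), each cut of this sequence has at most two predecessors. Hence only countably many cuts fail to be right-free, and the same holds on the left. Between two points of $S$ there is either a cut of type (2) or an uncountable set of cuts. So there is always a free cut between them.

In particular, every right-wide cut has a free successor. By concatenation, every right-free cut starts an infinite sequence of good cuts. The same holds on the left, so every free cut lies on a path. A strict pair of consecutive elements of $P$ is now separated by (3). Any other strict pair spans a closed interval of $P$ with two elements in the same copy of $S$, and a path through a free cut between these separates it. This proves \eqref{epath}.

The cuts in (1)--(3) are defined from points of $S$, so they form a countable list with Borel dependence on the enumeration. Until a wide cut is reached, the tree of successors or predecessors is binary. By K\"onig's lemma, freeness can therefore be expressed with quantifiers over integers only. The criterion is Borel.
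\end{proof}

Combining these results gives the classification announced in the introduction.

\begin{corollary}[\textbf{Debreu's Open Gap Lemma for a translation-invariant inequality}]\label{Ctri}
Let $\ell=c_0+c_1x_1+\dots+c_nx_n$ be translation invariant. Exactly one of the following holds for the system $\{\ell\}$.
\begin{enumerate}
\item[(i)] $n=2$. If $c_0=0$, every set is closable. If $c_0\neq0$, the condition is that of a semiorder, and closability of countable sets is Borel.
\item[(ii)] $n\geq3$ and $c_0=0$. A set is closable if and only if it has no bad gap.
\item[(iii)] $n\geq3$ and $c_0\neq0$. Closability of countable sets is complete analytic.
\end{enumerate}
\end{corollary}

\section{On constructive versions of the lemma}\label{s4}

In \cite{E}, continuous representations are approached through $\epsilon$-continuous ones. For an arbitrary system and a countable set, this idea gives an exact criterion if it is iterated transfinitely, by a standard Baire category argument. Test families show that no countable number of iterations is enough for all sets.

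Let $S$ be countable. The set $\cR_0$ of admissible maps is a $G_\delta$ subset of $\R^S$, and hence a Polish space. Let $\osc_x g$ be the oscillation of $g$ at $x$. Define
\[
\cR_{\gamma+1}=\bigcap_{x\in S}\ \bigcap_{\epsilon>0}\ \overline{\{g\in\cR_\gamma:\osc_xg<\epsilon\}},
\]
with closures taken in $\cR_0$, and take intersections at limit ordinals.

\begin{proposition}
For any system, a countable set is closable if and only if $\cR_\gamma\neq\emptyset$ for every countable ordinal $\gamma$. If the system has a test family, then for every countable $\gamma$ there is a countable set with one bad gap that is not closable, although $\cR_\gamma\neq\emptyset$.
\end{proposition}

\begin{proof}
A continuous admissible map belongs to every $\cR_\gamma$. Conversely, the closed sets $\cR_\gamma$ decrease, so they stabilize at a countable stage. Suppose that the final set is nonempty. The number $\osc_xg$ is the infimum of $g(z)-g(y)$ over the neighbourhoods $[y,z]$ of $x$ in $S$. So each condition $\osc_xg<\epsilon$ defines an open and dense subset of the final set. Baire's theorem gives a continuous admissible map.

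For the second statement, take a well-ordered set $F\in\cF$ of rationals whose $\gamma$-th Cantor--Bendixson derivative $F^{(\gamma)}$ is nonempty. By Proposition~\ref{Ptest}, $S_F\cap Q_0$ is not closable. For $\xi\in F$, let $g_\xi$ be the map that (T2) gives for the point mass at $\xi$.

We show by induction that $g_\xi\in\cR_\delta$ whenever $\xi\in F^{(\delta)}$. Only the successor step needs an argument. A point $\xi\in F^{(\delta+1)}$ is the limit of a strictly increasing sequence $\xi_j\in F^{(\delta)}$. By (T2), $g_{\xi_j}\to g_\xi$ pointwise, and at any given point at most one $g_{\xi_j}$ is discontinuous. So $g_\xi\in\cR_{\delta+1}$.
\end{proof}

\begin{corollary}
For the systems of Theorems~\ref{Taff}, \ref{Tthree} and \ref{Tdich}(b), no Borel map $\R^{\N}\to\R^{\N}$ produces a continuous admissible map from every enumeration of a closable set.
\end{corollary}

\begin{proof}
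Otherwise, checking the output would be a Borel test for closability.
\end{proof}

For bounded semiorders, \cite{E} points to the computational interest of $\epsilon$-continuous representations. The next example shows that exact continuity is not computable even there.

\begin{proposition}
There is a computable sequence of rationals whose range $S\subseteq(0,3)$ is closable for $x+1<y$, and such that the sequence of values of any continuous admissible map computes the halting problem.
\end{proposition}

\begin{proof}
For $e\geq1$ and $j\geq0$, put
\[
p_e=2\cdot10^{-e},\qquad q_e=4\cdot10^{-e},\qquad a_e=2+3\cdot10^{-e},\qquad d_{e,j}=10^{-e}2^{-j}.
\]
Let $S$ contain $1$, $2$ and all the points $p_e$, $q_e$, $a_e$, $p_e+1-d_{e,j}$ and $q_e+1+d_{e,j}$. Add $p_e+2-d_{e,j}$ if the $e$-th machine halts within $j$ steps, and add $q_e+2+d_{e,j}$ if it does not.

For each $e$ there is one bad gap. It is $[p_e+2,a_e)$ if the machine halts, and $(a_e,q_e+2]$ otherwise. There are no others. Move each $a_e$ to the other end of its bad gap. This map is admissible because $S$ misses $[p_e+1,q_e+1]$, so $S$ is closable.

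Let $g$ be continuous and admissible. If the machine halts, then for large $j$,
\[
g(p_e+2-d_{e,j})\leq g(p_e+1-d_{e,j})+1\leq g(p_e)+2,
\]
so $g(a_e)\leq g(p_e)+2$. If it does not halt, then for all $j$,
\[
g(q_e+2+d_{e,j})>g(q_e+1+d_{e,j+1})+1>g(q_e)+2,
\]
so $g(a_e)\geq g(q_e)+2$. Since $g(p_e)<g(q_e)$, the number $g(a_e)-2-\frac12(g(p_e)+g(q_e))$ is never zero. Its sign can thus be computed from $g$, and it tells whether the machine halts.
\end{proof}

\section{Concluding remarks}\label{s5}

The programme of \cite{E} is to describe continuous representability by conditions on convergent nets and to pass from bounded sets to unbounded ones. For the systems of Theorems~\ref{Taff}, \ref{Tthree} and \ref{Tdich}(b), there is no coanalytic description, and a set can fail to be closable although all its bounded intervals are closable. This covers extensive measurement, $x+y<z$, and the comparison of sums with a threshold, $x+y+1<z+w$. By Corollary~\ref{Ctri}, the semiorder conditions are the only single translation-invariant inequalities whose gap problem is both nontrivial and Borel.

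The sets in our test families are unbounded, and we make no hardness claim for bounded sets. The classification of systems whose forms all have at most two variables is also incomplete. The main open case is that of two constant thresholds on unbounded sets. The proof of Theorem~\ref{Tthree} does not apply to it, because a walk in $\Z$, unlike a walk in $\Z^2$, cannot go around a forbidden point.

\end{document}
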